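# Free Probability for recovering the architecture of a feed-forward network from a few quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhaibi, Daouda and Kahn predict the performance of a wide neural network from a few quantiles of the spectrum of its Jacobian. We ask how much of the architecture these quantiles retain. For a ReLU-type network of depth $L$, any $L+1$ non-zero quantiles determine the overall gain and all the effective widths, up to the order of the layers. One more quantile suffices when the depth is unknown, and both counts are optimal. The reason is that the matrix of derivatives of the log-quantiles with respect to the widths is strictly totally positive. From this we deduce a Descartes rule of signs, which compares the spectra of any two architectures. In particular, narrowing or inserting a layer increases the ratio between any two non-zero quantiles.

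## 1 Introduction

In [3], an untrained network is summarized by the deciles of the squared singular values of its Jacobian, and test accuracy is regressed on these numbers. Such a predictor cannot separate two networks with the same deciles. This raises a question: **how many quantiles can two different architectures have in common?**

**Framework:** We use the model of [3], which extends that of Pennington et al. [10] to varying widths $N_0,\dots,N_L$. The Jacobian is $J=D_LW_L\cdots D_1W_1$. The entries of $W_\ell$ are i.i.d. and centered, with variance $\sigma_{W_\ell}^2/N_\ell$. The diagonal matrix $D_\ell$ holds the derivatives of the non-linearity. We assume that these lie in $\{0,\pm1\}$, which covers all the cases solved explicitly in [3]: linear, ReLU, Hard Tanh and Hard Sine. Let $c_\ell>0$ be the limiting fraction of non-zero derivatives in layer $\ell$, so that $c_\ell=\frac12$ for ReLU.

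When the widths grow with $N_0/N_\ell\to\Lambda_\ell$, the spectral measure of $J^TJ$ tends to a compactly supported law $\nu_J$. By the master equation of [3, Section 3], the function $M(z)=\int\frac{x}{z-x}\,\nu_J(dx)$ is, near infinity, the inverse of

$$
f(m)=\frac{m+1}{m}\prod_{\ell=1}^L\sigma_{W_\ell}^2(c_\ell+\Lambda_\ell m)=g\,\frac{P(m)}{m},
\qquad P(m)=\prod_{\ell=0}^L(m+a_\ell). \tag{1.1}
$$

We call $g=\prod_\ell\sigma_{W_\ell}^2\Lambda_\ell$ the *gain*. The list $a_0\le\dots\le a_L$ is the sorted list of *effective widths* $1,c_1/\Lambda_1,\dots,c_L/\Lambda_L$. These count the active units of each layer, relative to the input dimension.

**Intuition.** Replace singular values by Lyapunov exponents. The free law of large numbers [6] then gives an explicit quantile function, namely $s\mapsto gP(s-1)/s$. Its logarithmic derivative in $a_\ell$ is the Cauchy kernel $1/(a_\ell+s-1)$, whose minors are all positive, and recovering the widths is polynomial interpolation. The quantiles of $\nu_J$ have no such formula. We show that they nevertheless have the same positivity.

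**What the whole spectrum determines.** Eq. (1.1) also describes products of rectangular Gaussian matrices [9, 2]. It is symmetric in the widths, a property with an exact finite-size version [7], so the order of the layers cannot be recovered. The full law $\nu_J$ determines $f$, hence $(a,g)$. At known depth, so do its first $L+1$ moments, by Lagrange inversion. Quantiles depend transcendentally on the widths, and neither observation applies to finitely many of them.

### 1.1 Contributions

- **Structural:** The derivatives of the log-quantiles with respect to the widths form a strictly totally positive matrix (Theorem 3.2).

  The closest earlier work concerns banded Toeplitz matrices with symbol $f$. Duits and Kuijlaars [4] study the branches of $f^{-1}$ ordered by modulus. Barrios Rolanía, Geronimo and López Lagomasino [1] show, for symbols with critical points like ours, that the cuts alternate and that $M,M^2,\dots,M^L$ come from a Nikishin system. We borrow this geometry and their method of taking successive jumps. The derivatives needed here are not polynomials in $M$, and they require a different chain of functions.

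- **Comparative:** The ratio of the quantile functions of two networks has at most as many turning points as the difference of their sorted widths has sign changes (Theorem 3.3). The depths may differ. The passage from derivatives to a global statement is inspired by Gale and Nikaido [5].

  For comparison, Soong [12] recently proved that free multiplicative convolution preserves all higher-order convex orders. That theorem holds for general measures, but it compares integrals and does not bound the number of crossings.

- **Identification:** We find the exact number of quantiles that determine a network (Theorem 4.1). We know of no earlier result that identifies these laws from finitely many quantiles.

### 1.2 Structure of the paper

Section 2 computes the response of one quantile to one width. Section 3 states total positivity and the rule of signs. Section 4 answers our question and draws two consequences for design, and Section 5 returns to the experiment of [3]. Proofs are in Appendix A. The two classical tools they use are stated in Appendix B.

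## 2 Free Probability

### 2.1 Definitions and notations

A *profile* of depth $L\ge1$ is a list $0<a_0\le\dots\le a_L$. A *network* is a pair $(a,g)$, where $g>0$ and $a$ is a profile with an entry equal to $1$. For a network, $\nu=\nu_{a,g}$ denotes the restriction of $\nu_J$ to $(0,\infty)$.

The rule $\nu_{\lambda a,\lambda^{-L}g}=\lambda\nu_{a,g}$ extends this notation to all profiles. The function $M(z)=\int\frac{x}{z-x}\nu(dx)$ is then still inverse to $f=gP/m$. We write $\mathbb C_\pm$ for the open upper and lower half-planes, and take arguments in $(-\pi,\pi]$.

**Lemma 2.1.** *There are $0\le x_-<x_+$ such that*

$$
\nu(dx)=\frac{\Im m(x)}{\pi x}\,\mathbf 1_{(x_-,x_+)}(x)\,dx,\qquad m(x):=M(x-i0),
$$

*and $\nu$ has mass $a_0$. For $x\in(x_-,x_+)$, the point $m(x)$ lies in $\mathbb C_+$. It and its conjugate are simple roots of $f=x$, strictly smaller in modulus than all other roots.*

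*The function $m$ is continuous on $[x_-,x_+]$, with $m(x_+)>0$. Moreover $m(x_-)\in(-a_1,-a_0)$ if $a_0<a_1$, and $m(x_-)=-a_0$ otherwise.*

*Proof.* Deferred to Appendix A.1. ∎

For $s\in(1-a_0,1]$, the *quantile* $Q_{a,g}(s)\in(x_-,x_+]$ is defined by

$$\nu\big((Q_{a,g}(s),\infty)\big)=1-s.$$

For a network this is the usual quantile of $\nu_J$, and the quantiles of level $s\le1-a_0$ are zero. Since $Q_{a,g}=gQ_{a,1}$, we omit the gain in ratios where it cancels.

### 2.2 Response of a quantile to a width

Set $\theta_\ell(x)=\arg(m(x)+a_\ell)\in(0,\pi)$. When differentiating, we regard $Q$ as a symmetric function of the unsorted widths.

**Theorem 2.2.** *For $x\in(x_-,x_+)$,*

$$
\pi\,\nu\big((x,\infty)\big)=\sum_{\ell=0}^La_\ell\,\theta_\ell(x)-L\,\Im m(x). \tag{2.1}
$$

*For $1-a_0<s<1$, the quantile $x=Q_{a,g}(s)$ is real-analytic in $(s,a,g)$, and*

$$
\frac{\partial\log Q_{a,g}(s)}{\partial a_\ell}=\frac{\theta_\ell(x)}{\Im m(x)}. \tag{2.2}
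$$

*Proof.* Deferred to Appendix A.2. ∎

## 3 A rule of signs for the model

Let $F$ be a real function on a totally ordered set, for instance a finite sequence. A *pattern* of $F$ is an alternating sequence of non-zero signs taken by $F$ at increasing points. We write $F\preceq G$ if every pattern of $F$ is a pattern of $G$.

This relation is transitive and compatible with concatenation. It is preserved by pointwise limits of $F$, and by multiplying either side by a positive function. The main estimate is the following.

**Proposition 3.1.** *Let $u=\sum_\ell\gamma_\ell\theta_\ell$ with real coefficients, and let $\beta\neq0$ be real. On $(x_-,x_+)$,*

$$
-u'\preceq(\gamma_0-\gamma_1,\dots,\gamma_{L-1}-\gamma_L,\ \gamma_L), \tag{3.1}
$$

$$
-(u+\beta\,\Im m)'\preceq(\gamma_0-\gamma_1,\dots,\gamma_{L-1}-\gamma_L,\ -\beta,\ \beta). \tag{3.2}
$$

*Proof.* Deferred to Appendix A.3. ∎

Let $w_1<\dots<w_r$ be the distinct entries of $a$. Let $K_j(s)$ be the derivative (2.2) for an entry $a_\ell=w_j$, and let $K_{r+1}=1$, which is the derivative in $\log g$.

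**Theorem 3.2 (Total positivity).** *For all levels $1-a_0<s_1<\dots<s_k<1$, every minor of the $k\times(r+1)$ matrix $[K_j(s_i)]$ is strictly positive.*

*Proof.* Deferred to Appendix A.4. ∎

To compare two profiles $a\ne b$, pad the shorter one with entries $+\infty$. List the signs of $b_\ell-a_\ell$ and delete the zeros. What remains splits into maximal *runs* of equal signs. Denote their number by $n(a,b)$ and their signs by $\epsilon_1,\epsilon_2,\dots$

**Theorem 3.3 (Rule of signs).** *Let $a\ne b$ be profiles, $n=n(a,b)$ and $g,h>0$. The interval $I=(1-\min(a_0,b_0),1]$ splits into at most $n$ intervals on each of which*

$$\mathcal D=\log\big(Q_{b,h}/Q_{a,g}\big)$$

*is strictly monotone. If $n$ intervals are needed, then $\epsilon_i\mathcal D$ decreases on the $i$-th one. In particular, $Q_{a,g}$ and $Q_{b,h}$ agree at no more than $n$ points of $I$.*

*Proof.* Deferred to Appendix A.5. ∎

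## 4 Resolution of the inverse problem

The statements of this section are proved in Appendix A.6.

### 4.1 Counting quantiles

Two networks *share* a level $s\in(0,1]$ if their quantiles at $s$ are equal and non-zero.

**Theorem 4.1.** *Let $(a,g)$ be a network of depth $L$ with $r$ distinct effective widths.*

1. *No other network of depth at most $L$ shares $L+1$ levels with it.*
2. *No other network, of any depth, shares $\min(L+2,\,2r+2)$ levels with it.*
3. *If another network shares $L+1$ levels with it, then that network has strictly larger quantiles at all higher levels.*
4. *Suppose that $r=L+1$. Any $L$ levels in $(1-a_0,1)$ are shared with infinitely many networks of depth $L$. Any $L+1$ such levels are shared with infinitely many networks of depth $L+1$.*

The levels in items 1 and 2 are arbitrary, and no genericity of the widths is assumed. For example, if all the non-input effective widths are equal, then six quantiles identify the network, however deep it is.

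### 4.2 Consequences for design

The experiments of [3] favor spread-out spectra. Narrowing a layer and inserting a layer both decrease the padded profile entrywise. The case of a single run shows that both operations spread the spectrum between every pair of levels.

**Corollary 4.2.** *Let $(a,g)$ and $(b,h)$ be networks with $a\ne b$ and $a_\ell\le b_\ell$ for all $\ell$, after padding. Then*

$$
\frac{Q_a(s')}{Q_a(s)}>\frac{Q_b(s')}{Q_b(s)}\qquad\text{for all }1-a_0<s<s'\le1 .
$$

*If the two spectra have the same mean, as at the edge of chaos, there is $s^*<1$ such that $Q_{a,g}(s)>Q_{b,h}(s)$ exactly when $s>s^*$.*

Total positivity also reduces the search for an architecture, in analogy with Timofte's degree principle for symmetric polynomials [13].

**Corollary 4.3.** *Consider the networks of depth $L$ whose non-input effective widths lie in $[w_-,w_+]\subset(0,\infty)$. Fix $k\ge1$ levels in $(1-\min(1,w_-),1)$. Every vector of quantiles attained in this class is attained by a network of the class whose non-input effective widths take at most $k-1$ distinct values in $(w_-,w_+)$.*

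## 5 On the experiment of Chhaibi, Daouda and Kahn

That experiment uses $L=4$ and the nine deciles. In the infinite-width model, Theorem 4.1 describes what these features contain.

If $a_0>\frac12$, the five deciles from 50% to 90% are non-zero. They determine the gain and the unordered widths, hence all of $\nu_J$. The four lower deciles then carry no further information.

If $a_0\le\frac12$, at most four deciles are non-zero. When the effective widths are distinct, these deciles are common to infinitely many networks of depth four. Any five levels above $1-a_0$ remove the ambiguity.

## 6 Conclusion

A network of depth $L$ has $L+1$ spectral parameters, and any $L+1$ non-zero quantiles determine them. This follows from a rule of signs, which bounds the crossings of two spectra by inspection of the two lists of widths.

Our results concern exact quantiles of the limiting law. We do not estimate the conditioning of the recovery, which degenerates when levels or widths merge. Orthogonal weights and smooth non-linearities lead to other master equations, and the question remains open for them.

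## A Appendix: Proofs

The gain only rescales $x$, so we take $g=1$ whenever a single profile is involved. Put $\varphi_z(m)=P(m)-zm$.

### A.1 Proof of Lemma 2.1

**Critical points.** We have

$$
\frac{mf'(m)}{f(m)}=L-\sum_{\ell=0}^L\frac{a_\ell}{m+a_\ell}. \tag{A.1}
$$

This rational function has degree $r$, the number of distinct entries. It has a zero between any two consecutive poles and a zero in $(0,\infty)$. These are therefore all its zeros, and they are simple. Hence, for $z\ne0$, a multiple root of $\varphi_z$ is real and exactly double.

**Ordering the roots.** For $\varrho>0$, the modulus $|P(\varrho e^{i\phi})|$ strictly decreases in $\phi\in[0,\pi]$. A root of $\varphi_z$ satisfies $|P(m)|=|z||m|$. So two roots of equal modulus are equal or conjugate. For $z\ne0$, each circle centered at $0$ thus carries at most two roots, counted with multiplicity.

For $z\notin\mathbb R$, the roots are non-real and can be labelled so that

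$$|m_0(z)|<\dots<|m_L(z)|.$$

The $m_k$ are holomorphic in $\mathbb C_\pm$. Being roots of a monic polynomial, they extend continuously to each closed half-plane. We have $M=m_0$ near infinity, hence on $\mathbb C\setminus\mathbb R$.

Stieltjes inversion now gives the density $\Im m(x)/(\pi x)$. The mass is $-\lim_{y\downarrow0}M(iy)=a_0$, by dominated convergence.

**The support.** The set $O=\{x:\Im m(x)>0\}$ is a non-empty bounded open subset of $(0,\infty)$. At a boundary point $x^*$ of $O$ two conjugate roots merge, so $m(x^*)$ is a real multiple root.

For $z\in\mathbb C_-$ we have $M(z)\in\mathbb C_+$ and

$$\sum_\ell\arg(M(z)+a_\ell)-\arg M(z)=\arg z .$$

Indeed, the two sides are continuous, agree modulo $2\pi$, and have the same limit as $z\to-i\infty$. There are three cases.

- If $m(x^*)>0$, it is the positive critical point of $f$.
- If $m(x^*)<0$ and $x^*>0$, letting $z\to x^*$ shows that exactly one $a_\ell$ is smaller than $-m(x^*)$. So $a_0<a_1$, and $m(x^*)$ is the critical point in $(-a_1,-a_0)$.
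- If $x^*=0$, then $m(x^*)=-a_0$ and $a_0=a_1$.

The last two cases exclude each other. So $O$ has at most two boundary points, and it is an interval $(x_-,x_+)$. Since $M>0$ on $(x_+,\infty)$, the first case occurs at $x_+$. ∎

We also need continuity when widths merge or tend to infinity.

**Lemma A.1.** *Consider profiles of bounded depth, and gains, such that $g_nP_n\to gP$ coefficientwise, where $P$ comes from a profile of possibly smaller depth. Then each $x\in(x_-,x_+)$ is eventually interior to the support of $\nu_n$, and the corresponding root $m^{(n)}(x)$ tends to $m(x)$. Moreover $Q_n(s)\to Q(s)$ for $1-a_0<s<1$.*

*Proof.* By Hurwitz's theorem, the two roots of smallest modulus converge to $m(x)$ and $\overline{m(x)}$. This gives the first claim, and the convergence of the densities on $(x_-,x_+)$. The total masses, which are the smallest entries, also converge. Scheffé's lemma gives convergence in total variation. The quantiles converge because the limiting density is positive on $(x_-,x_+)$. ∎

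### A.2 Proof of Theorem 2.2

Let $T(x)=\nu((x,\infty))$. Substitute $x=f(m)$ in the density and use (A.1):

$$
\pi T(x)=\Im\int_{m(x)}^{m(x_+)}\frac{mf'(m)}{f(m)}\,dm=\Im\Big[\sum_\ell a_\ell\log(m(x)+a_\ell)-L\,m(x)\Big].
$$

This is (2.1). As $m(x)$ is a simple root, $T$ is analytic in $(x,a,g)$. Since $\pi x\,\partial_xT=-\Im m<0$, the quantile is analytic too.

At fixed $x$, the equation $f(m)=x$ gives $(f'/f)\,\partial_{a_\ell}m=-1/(m+a_\ell)$. Therefore

$$
\pi\,\partial_{a_\ell}T=\theta_\ell+\Im\Big[\frac{a_\ell}{m+a_\ell}+\frac{m}{m+a_\ell}\Big]=\theta_\ell .
$$

Differentiating $T(Q(s))=1-s$ yields (2.2). ∎

### A.3 Proof of Proposition 3.1

In Steps 1 to 5 we assume $a_0<\dots<a_L$. We construct functions $H_1,\dots,H_L$ such that $H_1$ has the sign of $-u'$ and each is a Stieltjes-type transform of the next.

**Step 1: the cuts alternate** (compare [1, Theorem 1.2]). Put $\eta_k=(-1)^{k-1}$. Near $z=0$ we have

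$$m_k(z)=-a_k+z/f'(-a_k)+O(z^2),$$

and $f'(-a_k)$ has sign $\eta_k$. Since $\Im m_k$ never vanishes off the real axis,

$$
\operatorname{sgn}\Im m_k(z)=\eta_k\operatorname{sgn}\Im z. \tag{A.2}
$$

For $1\le k\le L$ let $\Delta_k=\{z:|m_{k-1}(z)|=|m_k(z)|\}$, and let $\Delta_{L+1}=\emptyset$. These are closed subsets of $\mathbb R$ which avoid $0$. We claim that $\Delta_k\subset\eta_k(0,\infty)$.

Suppose first that $m_{k-1},m_k$ form a non-real pair of modulus $\varrho$ at $x\in\Delta_k$. Then $|P(-\varrho)|<|x|\varrho<P(\varrho)$. So $\varphi_x(\varrho)>0$, while $\varphi_x(-\varrho)$ has the sign of $x$. Exactly $k-1$ roots have modulus less than $\varrho$, and the number of real ones among them has the parity of $k-1$. Hence $\operatorname{sgn}x=\eta_k$. A double root splits into a non-real pair, with the same indices, when $x$ moves slightly in a suitable direction. This proves the claim.

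For a function $X_k$ carrying the index $k$, write $\tilde X_k(\zeta)=X_k(\eta_k\zeta)$. Suppose $X_k$ is a real polynomial in $z,m_0,\dots,m_k$, symmetric in these roots. Off $\Delta_{k+1}$, a circle separates these roots from the others. So $X_k$ is holomorphic there and commutes with conjugation. By the claim, $\tilde X_k$ is holomorphic in

$$\Omega=\mathbb C\setminus(-\infty,-t_0]$$

for a small $t_0>0$.

**Step 2: divided differences and their values at $0$.** Set

$$
A(m)=\sum_\ell\gamma_\ell\frac{P(m)}{m+a_\ell},\qquad B(m)=\varphi_z'(m)=P'(m)-z .
$$

Let $A_k=A[m_0,\dots,m_k]$ and $B_k=B[m_0,\dots,m_k]$ be the divided differences. They are symmetric polynomials of the kind just described. For $1\le k\le L$, define

$$
H_k=\frac{A_{k-1}B_k-A_kB_{k-1}}{B_k}.
$$

Exchanging $m_{k-1}$ and $m_k$ adds $(m_k-m_{k-1})A_k$ to $A_{k-1}$, and $(m_k-m_{k-1})B_k$ to $B_{k-1}$. So the numerator of $H_k$ is symmetric in $m_0,\dots,m_k$.

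At $z=0$ the nodes are $-a_0,-a_1,\dots$ For a polynomial $F$, put $F_{i,k}=(-1)^iF[-a_i,\dots,-a_k]$. The usual recurrence reads

$$
F_{i,k}=\frac{F_{i,k-1}+F_{i+1,k}}{a_k-a_i}.
$$

Since $(P')_{\ell,\ell}>0$, all the $(P')_{i,k}$ are positive. In particular $B_k(0)>0$.

The ratios $\gamma_{i,k}=A_{i,k}/(P')_{i,k}$ satisfy $\gamma_{\ell,\ell}=\gamma_\ell$, and $\gamma_{i,k}$ is a convex combination of $\gamma_{i,k-1}$ and $\gamma_{i+1,k}$. Put $\bar\gamma_k=\gamma_{0,k}=A_k(0)/B_k(0)$. We can pass from $(\gamma_k)$ to $(\bar\gamma_k)$ by moves that replace one entry by a convex combination of itself and its left neighbor. Explicitly, for $j=1,\dots,L$ and then $k=L,L-1,\dots,j$, write $\gamma_{k-j,k}$ in position $k$.

Append a final entry $\gamma_{L+1}=0$, and consider the differences $d_k=\gamma_k-\gamma_{k+1}$. One move acts by

$$(d_{k-1},d_k)\mapsto\big((1-\lambda)d_{k-1},\ d_k+\lambda d_{k-1}\big),\qquad 0\le\lambda\le1,$$

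which creates no new pattern. As $H_k(0)=B_{k-1}(0)(\bar\gamma_{k-1}-\bar\gamma_k)$, we obtain

$$
\big(H_1(0),\dots,H_L(0),\bar\gamma_L\big)\preceq(\gamma_0-\gamma_1,\dots,\gamma_{L-1}-\gamma_L,\gamma_L). \tag{A.3}
$$

**Step 3: the denominators.** As $z\to\infty$, we have $m_0\to0$, and the ratios $m_j/z^{1/L}$ for $j\ge1$ approach the distinct $L$-th roots of unity $\omega_j$, in some order. This follows by applying Rouché's theorem to

$$z^{-1-1/L}\varphi_z(z^{1/L}w)\longrightarrow w^{L+1}-w.$$

For $1\le k\le L$, the divided difference of $w^L$ at $0,\omega_1,\dots,\omega_k$ is the coefficient of $t^{L-k}$ in

$$
\prod_{j=1}^k\frac1{1-\omega_jt}=\frac{\prod_{j>k}(1-\omega_jt)}{1-t^L}.
$$

This coefficient has modulus $1$. Hence, uniformly up to the cuts,

$$
B_0=O(|z|),\qquad |B_k|\sim(L+1)|z|^{1-k/L}\quad(1\le k\le L). \tag{A.4}
$$

Let $F$ be holomorphic in $\Omega$ and commute with conjugation. Suppose that it has continuous boundary values and is $O(|\zeta|^{1-1/L})$ at infinity. Cauchy's formula gives

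$$
F(\zeta)=F(0)+\frac\zeta\pi\int_0^\infty\frac{\Im F(-t+i0)}{t(t+\zeta)}\,dt. \tag{A.5}
$$

We apply this to $\tilde B_k$ for $1\le k<L$. On $\Delta_{k+1}$, conjugation exchanges the boundary values of $m_k$ and $m_{k+1}$, and preserves $\{m_0,\dots,m_{k-1}\}$. Therefore $B_k-\overline{B_k}=(m_k-m_{k+1})B_{k+1}$ there. By (A.2),

$$
\Im\tilde B_k(-t+i0)=y_k(t)\,\tilde B_{k+1}(t),
$$

where $y_k(t)=|\Im m_k|$ if $\eta_{k+1}t\in\Delta_{k+1}$, and $y_k(t)=0$ otherwise.

Start from $B_L=L+1$, and use (A.5) together with $B_k(0)>0$. Downward induction shows that, for $1\le k\le L$,

$$
\tilde B_k>0\ \text{ on }[0,\infty),\qquad\Im\tilde B_k\ge0\ \text{ on }\mathbb C_+ .
$$

By the open mapping theorem, $\tilde B_k$ has no non-real zero. After decreasing $t_0$, it has no zero in $\Omega$. Thus $\tilde H_k$ is holomorphic in $\Omega$.

Moreover $-1/\tilde B_k$ has non-negative imaginary part on $\mathbb C_+$. It therefore has a non-negative Herglotz measure

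$$
\mu_k(dt)=\lim_{\varepsilon\downarrow0}\frac1\pi\,\Im\frac{-1}{\tilde B_k(-t+i\varepsilon)}\,dt ,
$$

carried by $[t_0,\infty)$. This measure may have atoms.

Finally, $\tilde B_0>0$ on $[0,\infty)$ as well. Indeed $m_0$ is a simple real root for $z\le0$, so $B_0=\varphi_z'(m_0)$ keeps the sign it has at $0$.

**Step 4: the chain.** Suppose first that $\deg A\le L-1$, which means $\bar\gamma_L=0$. Then $A_L=0$, and $H_L=A_{L-1}$ is constant. For $k<L$ we have $A_k=O(|z|^{1-(k+1)/L})$, so (A.4) gives $H_k=O(|z|^{1-k/L})$.

For $1\le k<L$, the definitions give the identity

$$
H_k=\Big(A_{k-1}-\frac{B_{k-1}A_{k+1}}{B_{k+1}}\Big)+B_{k-1}H_{k+1}\cdot\frac{-1}{B_k}.
$$

All the functions of index $k\pm1$ are holomorphic near the half-line $\eta_{k+1}[0,\infty)$, and real on it. By Stieltjes inversion, the boundary measure $\frac1\pi\Im\tilde H_k(-t+i0)\,dt$ is therefore

$$\tilde B_{k-1}(t)\,\tilde H_{k+1}(t)\,\mu_k(dt).$$

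The contour argument for (A.5) applies with this measure in place of the boundary density. The integral converges absolutely, since for large $t$ the measure has a density of order at most $t^{1-k/L}$.

Put $\rho_k(dt)=\tilde B_{k-1}(t)\mu_k(dt)/t\ge0$. For $\zeta>0$ we have shown that

$$
\frac{\tilde H_k(\zeta)}{\zeta}=\frac{H_k(0)}\zeta+\int\frac{\tilde H_{k+1}(t)}{t+\zeta}\,\rho_k(dt)+\bar\gamma_L\mathbf 1_{\{k=1\}}, \tag{A.6}
$$

where the integral is absent for $k=L$.

Formula (A.6) is linear in $A$. It also holds for $A=P'$, because then $\bar\gamma_L=1$, $H_1=z$ and $H_k=0$ for $k\ge2$. So it holds for every $A$ of degree at most $L$.

Applying Lemma B.2 for $k=L,\dots,1$, we obtain

$$
H_1|_{(0,\infty)}\preceq\big(H_1(0),\dots,H_L(0),\bar\gamma_L\big). \tag{A.7}
$$

**Step 5: back to $u$.** Let $x\in(x_-,x_+)$ and $m=m(x)$, so that we may take $m_0=\bar m$ and $m_1=m$. From $P(m)=xm$ we get $m'(x)=m/B(m)$. Therefore

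$$
x\,u'(x)=\Im\frac{A(m)}{B(m)}
=\frac{A(m_1)B(m_0)-A(m_0)B(m_1)}{2i\,|B(m)|^2}
=-\frac{B_1(x)\,\Im m}{|B(m)|^2}\,H_1(x).
$$

Since $B_1(x)>0$, the function $-u'$ has the sign of $H_1$. Now (A.7) and (A.3) give (3.1).

**Step 6: limits.** For any profile,

$$u'(x)=\Im\Big[\frac1{f'(m(x))}\sum_\ell\frac{\gamma_\ell}{m(x)+a_\ell}\Big].$$

By Lemma A.1 this is continuous in the profile at fixed $x$. So (3.1) extends to repeated entries.

For (3.2), append an entry $w$ with coefficient $\beta w$, divide the gain by $w$, and let $w\to\infty$. The left side of (3.1) tends pointwise to $-(u+\beta\Im m)'$, again by Lemma A.1. The right side ends with $(\gamma_L-\beta w,\beta w)$, which has the signs of $(-\beta,\beta)$ for large $w$. ∎

### A.4 Proof of Theorem 3.2

Let $\psi_j=\arg(m+w_j)$ for $j\le r$, and $\psi_{r+1}=\Im m$. By (2.2), it suffices to treat the matrix $[\psi_j(x_i)]$ for increasing points $x_i\in(x_-,x_+)$. By Lemma 2.1, all the $\psi_j$ tend to $0$ at $x_+$, and those with $j\ge2$ also tend to $0$ at $x_-$.

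**The $\psi_j$ are linearly independent.** Suppose that $\sum_j\kappa_j\psi_j=0$ with real $\kappa_j$, and put

$$
R(m)=\frac{f(m)}{f'(m)}\Big(\kappa_{r+1}+\sum_{j\le r}\frac{\kappa_j}{m+w_j}\Big).
$$

Then $R(0)=0$. The finite poles of $R$ are simple and lie among the zeros of (A.1). Off $[x_-,x_+]$ we have $f'(M)M'=1$, so $R\circ M$ is holomorphic there.

Differentiating the linear relation gives $\Im R(m(x))=0$. Hence $R\circ M$ extends across $(x_-,x_+)$. Near $x_\pm$ it is $O(|z-x_\pm|^{-1/2})$, because the zeros of (A.1) are simple. Both singularities are thus removable. By Liouville's theorem $R\circ M=0$, so every $\kappa_j$ vanishes.

**Consecutive minors.** By Theorem B.1, it suffices to consider $n$ consecutive columns $p,\dots,q$ and points $x_1<\dots<x_n$. We use induction on $n$. The case $n=1$ holds because $\psi_j>0$.

For $n\ge2$, let $u(x)$ be the minor with $x_n$ replaced by $x$. Then $u=\sum_{j=p}^q\kappa_j\psi_j$, and $\kappa_q>0$ by induction. So $u$ is analytic, is not identically zero, and tends to $0$ at $x_+$. It is therefore constant on no interval. Put $n'=n$ if $p=1$, and $n'=n+1$ otherwise.

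Apply Proposition 3.1, sharing $\kappa_j$ equally among the entries equal to $w_j$. Use (3.1) if $q\le r$, and (3.2) with $\beta=\kappa_{r+1}$ if $q=r+1$. In both cases the sequence on the right has at most $n'$ non-zero terms, and the last of them is positive. Hence every pattern of $-u'$ that ends with a minus sign has length at most $n'-1$.

Suppose that $u(x_n)\le0$. The function $u$ vanishes at $x_1,\dots,x_{n-1}$, and also at $x_-$ if $p>1$. These points bound $n'-2$ intervals, on each of which $u'$ takes both signs. Moreover

$$u(x_{n-1})=u(x_+)=0\ge u(x_n).$$

So $-u'$ is positive somewhere in $(x_{n-1},x_n)$ and negative somewhere in $(x_n,x_+)$. This produces a pattern of length at least $n'$ that ends with a minus sign, a contradiction. Hence $u(x_n)>0$. ∎

### A.5 Proof of Theorem 3.3

We prove the following statement by induction on $n\ge1$.

> $(C_n)$ If $n(a,b)=n$, there are no interior points $s_1<\dots<s_{n+1}$ of $I$ such that $\epsilon_i\big(\mathcal D(s_i)-\mathcal D(s_{i+1})\big)\le0$ for all $i\le n$.

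The induction hypothesis has this consequence, which is vacuous for $n=1$:

> $(*)$ For distinct profiles with fewer than $n$ runs, $n$ successive increments of their log-ratio cannot weakly alternate in sign.

Indeed, if there are $n'<n$ runs, then either the increments $1,\dots,n'$ or the increments $2,\dots,n'+1$ would violate $(C_{n'})$.

**A cube of profiles.** For $\tau\in[0,1]^n$ and $\ell$ in the $j$-th run, set

$$
\frac1{a_\ell(\tau)}=\frac{1-\tau_j}{a_\ell}+\frac{\tau_j}{b_\ell}.
$$

Entries with $a_\ell=b_\ell$ stay fixed, and infinite entries are read as padding.

If $\ell<\ell'$ and the signs of $b_\ell-a_\ell$ and $b_{\ell'}-a_{\ell'}$ differ in $\{-,0,+\}$, then

$$\max(a_\ell,b_\ell)\le\min(a_{\ell'},b_{\ell'}).$$

Indeed, this reads $b_\ell\le b_{\ell'}$ when the first sign is the larger, and $a_\ell\le a_{\ell'}$ otherwise. Hence $a(\tau)$ is sorted for every $\tau$. In the open cube all its entries are finite, and entries from different runs are strictly ordered. Also $a_0(\tau)\ge\min(a_0,b_0)$.

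Suppose that $s_1,\dots,s_{n+1}$ violate $(C_n)$, and define

$$
G_i(\tau)=\epsilon_i\log\frac{Q_{a(\tau)}(s_i)}{Q_{a(\tau)}(s_{i+1})},\qquad1\le i\le n .
$$

Then $G(\mathbf 1)\le G(0)$ coordinatewise. The map $G$ does not depend on the gain. It is continuous on the closed cube, by Lemma A.1 applied to the polynomials $\prod_\ell(1+m/a_\ell(\tau))$.

**A descending flow.** In the open cube, at gain $1$, write

$$\partial_{\tau_j}\log Q_{a(\tau),1}(s_i)=\epsilon_jV_{ij}\quad(j\le n),\qquad V_{i,n+1}=1.$$

For $j\le n$, column $j$ of $V$ is a positive combination of the columns of Theorem 3.2 that belong to the $j$-th run. By multilinearity, all minors of $V$ are positive. So $(V^{-1})_{ij}$ has the sign $(-1)^{i+j}$.

Set $\epsilon_{n+1}=-\epsilon_n$. It follows that $V^{-1}\epsilon=(\epsilon_j\xi_j)_{j\le n+1}$, with smooth functions $\xi_j(\tau)>0$. The constant column cancels in $G_i$, so

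$$
\sum_{j\le n}\xi_j\,\partial_{\tau_j}G_i=\epsilon_i(\epsilon_i-\epsilon_{i+1})=2 .
$$

Along the flow $\dot\tau_j=-\xi_j$, every coordinate decreases, and every $G_i$ decreases at rate $2$. Since $G$ is bounded, each trajectory converges in finite time to a point with a zero coordinate.

**The contradiction.** Start the flow at $(1-\varepsilon)\mathbf 1$, with $\varepsilon$ small. It crosses the hyperplane $\sum_j\tau_j=n-\frac12$. Letting $\varepsilon\to0$ along a subsequence, we find $\tau^*$ in this hyperplane with $G(\tau^*)\le G(\mathbf 1)$.

All coordinates of $\tau^*$ are at least $\frac12$, and $\tau^*\ne\mathbf 1$. If one coordinate were equal to $1$, then $a(\tau^*)$ and $b$ would be distinct profiles with fewer than $n$ runs. The inequality $G(\tau^*)\le G(\mathbf 1)$ would contradict $(*)$. So $\tau^*$ is interior.

The trajectory from $\tau^*$ ends at a point $\tau'$ with a zero coordinate, and

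$$G(\tau')<G(\tau^*)\le G(\mathbf 1)\le G(0).$$

Thus $\tau'\ne0$. The profiles $a$ and $a(\tau')$ are then distinct and have fewer than $n$ runs, which contradicts $(*)$. This proves $(C_n)$.

**Conclusion.** The function $\mathcal D$ is continuous on $I$ and analytic in its interior. It is not constant, by $(C_n)$, so its turning points are isolated. If it had $n+1$ successive intervals of monotonicity, or $n$ of them in directions opposite to those stated, we could choose points violating $(C_n)$. Finally, each interval of strict monotonicity contains at most one zero of $\mathcal D$. ∎

### A.6 Proofs of Theorem 4.1 and its corollaries

**Theorem 4.1.** Let $(b,h)\ne(a,g)$ be a network of depth $L'$. If $a=b$, the gains differ and no level is shared. Otherwise shared levels lie in $I$, and there are at most $n(a,b)$ of them by Theorem 3.3.

Both profiles contain $1$, say $a_\ell=b_k$. Write $\delta_i$ for the sign of $b_i-a_i$.

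- If $\ell=k$, then $\delta_\ell=0$.
- If $\ell<k$, then $b_\ell\le b_{\ell+1}\le a_\ell\le a_{\ell+1}$, so $\delta_\ell,\delta_{\ell+1}\le0$.
- If $k<\ell$, then likewise $\delta_k,\delta_{k+1}\ge0$.

So the signs fail to alternate strictly. For $L'=L$ there are $L+1$ signs, whence $n(a,b)\le L$. For $L'\ne L$, the signs are constant from the index $\min(L,L')+1$ on, and the failure occurs no later than this index. Hence $n(a,b)\le\min(L,L')+1$. This proves item 1, and item 2 with $L+2$ levels.

On each of the $r$ stretches where $a_i$ is finite and constant, $\delta_i$ is non-decreasing and contributes at most two runs. The padding of $a$ contributes at most one more. So $n(a,b)\le2r+1$, which completes item 2.

In item 3 we must have $L'>L$ and $n(a,b)=L+1$, and the last run is negative. Having $L+1$ zeros, $\mathcal D$ needs $L+1$ intervals of monotonicity, with one zero in each. It increases on the last one, so it is positive beyond its last zero.

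For item 4, fix $L+1$ levels. Consider the map from $\log g$ and the $L$ non-input widths to the log-quantiles at these levels. By Theorem 3.2 it is a local diffeomorphism. Fixing only $L$ of the quantiles therefore leaves a curve of networks.

Next multiply $f$ by $1+\alpha m$, which inserts a layer of effective width $1/\alpha$. By Lemma A.1, the perturbed map converges locally uniformly to the original one as $\alpha\downarrow0$. By stability of the Brouwer degree, it attains the original $L+1$ quantiles for every small $\alpha>0$. ∎

**Corollary 4.2.** There is a single run, and it is positive. By Theorem 3.3, $Q_{a,g}/Q_{b,h}$ is strictly increasing on $(1-a_0,1]$, which is the first claim. At lower levels $Q_{a,g}=0$.

If the means agree, the two quantile functions have equal integrals over $(0,1)$. They are not equal almost everywhere, so the ratio exceeds $1$ somewhere. By monotonicity and continuity, it does so exactly on an interval $(s^*,1]$. ∎

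**Corollary 4.3.** The networks of the class with the prescribed quantiles form a compact set, because one quantile determines the gain as a continuous function of the widths. On this set, maximize the quantile at one further level of the same interval.

Suppose that the non-input widths of a maximizer take $k$ distinct values in $(w_-,w_+)$. Vary these $k$ values, moving equal non-input widths together, and vary the gain. By Theorem 3.2, the resulting map to the $k+1$ log-quantiles has an invertible derivative. We can therefore increase the extra quantile while fixing the others, which contradicts maximality. ∎

## B Appendix: On classical total positivity

**Theorem B.1 (Fekete; see [11, Chapter 2]).** *If every minor of a real matrix formed from consecutive rows and consecutive columns is strictly positive, then all its minors are strictly positive.*

The next lemma is a case of the variation-diminishing theorem [8, Chapter 5]. We include a proof for convenience.

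**Lemma B.2.** *Let $\rho$ be a non-negative measure on $(0,\infty)$, let $G$ be a continuous real function, and let $\alpha,\beta\in\mathbb R$. Suppose that*

$$F(\zeta)=\frac\alpha\zeta+\int\frac{G(t)}{t+\zeta}\,\rho(dt)+\beta$$

*converges absolutely for $\zeta>0$. Then $F\preceq(\alpha,G,\beta)$.*

*Proof.* Extend $G$ to $[0,\infty]$ by $G(0)=\alpha$ and $G(\infty)=\beta$. Then

$$F(\zeta)=\int k(\zeta,t)G(t)\,\hat\rho(dt),\qquad k(\zeta,t)=\frac{1+t}{t+\zeta},\qquad\hat\rho=\delta_0+\frac{\rho}{1+t}+\delta_\infty .$$

By Cauchy's determinant formula, all minors of $k$ are non-negative.

Suppose that $F$ has the pattern $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ at $\zeta_1<\dots<\zeta_n$, and that $G$ does not have this pattern. Let $I_j$ be the set of $t$ such that the longest initial segment of $\epsilon$ occurring in $G|_{[0,t]}$ has length $j-1$. Then $I_1,\dots,I_n$ are successive intervals, possibly empty, which partition $[0,\infty]$. On $I_j$ we have $\epsilon_jG\le0$.

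Put $V_{ij}=\int_{I_j}k(\zeta_i,t)|G(t)|\,\hat\rho(dt)$ and $E=\operatorname{diag}(|F(\zeta_i)|)$. Then $E\epsilon=-V\epsilon$, so $V+E$ is singular. But all minors of $V$ are non-negative, by multilinearity. Hence $\det(V+E)\ge\det E>0$, a contradiction. ∎
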